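# A Two-Trajectory Proof That Exact Planning Losses Need State Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

World models allow an agent to plan by minimizing a loss over future states and actions. Psenka et al. (2026) proved that such a loss cannot have exactly the feasible trajectories as its minimizers while its state gradient ignores the model's state Jacobian. Their proof uses bump functions to remove an argument from the loss everywhere, and uses them again to build models with different feasible sets. We give a shorter proof that evaluates one explicit family of models on two trajectories. This produces a function of one real variable, which the first requirement forces to be nonconstant and the second forces to have derivative zero. The argument gives the full theorem. With no further steps it covers every horizon $T\ge2$, disconnected state and action spaces, and losses that are only differentiable.

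## 1 Introduction

A learned model of the environment lets an agent test a plan before carrying it out. When the model is differentiable, the plan can also be improved by gradient descent. *Lifted* planners optimize the intermediate states along with the actions, and penalize disagreement between those states and the model's predictions (Rybkin et al., 2021; Bounou and LeCun, 2026).

Differentiating this penalty brings in the Jacobian of the model with respect to its state input, which can be unreliable in visual domains. One might hope that a better loss would avoid it. The main theorem of Psenka et al. (2026) rules this out, and motivates the stop-gradient updates of their planner GRASP. It appears informally as their Theorem 1 and formally as Theorem 5 in their Appendix A.4. Theirs is the only earlier proof we know.

Here we prove the theorem using two trajectories that differ in a single action. The first is feasible for all of our models and always has the same loss, so it tells us the minimum value without any search over other trajectories. The second starts out feasible and becomes infeasible as a scalar parameter moves, so its loss must change. The rate of that change is also the coefficient through which the state Jacobian enters the gradient.

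The idea of applying the chain rule to two models with equal predictions and different Jacobians is due to Psenka et al. Our contribution is the reference trajectory and the explicit family, which together replace the rest of their argument. The complete proof is in Appendix A.

## 2 Problem formulation

Let $\mathcal S\subseteq\mathbb R^n$ and $\mathcal A\subseteq\mathbb R^m$ be nonempty open sets, with $n,m\ge1$. A *model* is a $C^1$ map $F:\mathcal S\times\mathcal A\to\mathcal S$. Fix a horizon $T\ge2$, an initial state $s_0\in\mathcal S$ and a goal $g\in\mathcal S$, possibly equal to $s_0$. A *trajectory* is a point

$$
z=(s_1,\dots,s_{T-1};\,a_0,\dots,a_{T-1})\in\mathcal Z:=\mathcal S^{T-1}\times\mathcal A^T .
$$

The *predictions* of $F$ along $z$, and the set of *feasible* trajectories, are

$$
y_F(z)=\bigl(F(s_0,a_0),\dots,F(s_{T-1},a_{T-1})\bigr),
$$

$$
\mathcal M(F)=\{z\in\mathcal Z:\ y_F(z)=(s_1,\dots,s_{T-1},g)\}.
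$$

Following Psenka et al., we study losses that see the model through these predictions:

$$
L_F(z)=\Phi\bigl(z,y_F(z)\bigr),\qquad \Phi:\mathcal Z\times\mathcal S^T\to\mathbb R. \tag{1}
$$

The same $\Phi$ is used for every model. The standard example is $\sum_{t=0}^{T-1}\|F(s_t,a_t)-s_{t+1}\|_2^2$, with $s_T=g$.

## 3 Reducing the problem to one variable

We state the result informally and describe the construction. Appendix A gives the precise statement and proof.

**Theorem 1 (informal).** *Every differentiable loss of the form (1) lacks at least one of these properties:*

1. *Exactness: for each model, the minimizers are precisely the feasible trajectories.*
2. *Independence: models with the same predictions along a trajectory give the same state gradient there.*

### 3.1 Fixing the minimum value

Take two actions $u\ne v$. In all of our models, $u$ sends every state to the goal. The action $v$ displaces the goal by an amount controlled by a parameter $r$, with no displacement at $r=0$.

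The trajectory that always plays $u$ is feasible, and its predictions do not depend on $r$. Exactness therefore gives all the models a common minimum value $c$. Now replace the last action by $v$, and call the resulting loss $h(r)$. This trajectory is feasible at $r=0$ and infeasible at $r=1$, so $h(0)=c<h(1)$.

### 3.2 Tilting the model

Next let the parameter vary with the input state $s$, by replacing $r$ with $r+\langle p,s-g\rangle$ for a vector $p$. This changes no prediction along either trajectory. Along the second one, however, it adds $h'(r)\,p$ to the gradient in the last free state. Independence forces $h'\equiv0$, which is incompatible with $h(0)<h(1)$.

## 4 Results

We compare the new argument with the original on two points: the statement it proves and the steps it needs.

### 4.1 Strength of the statement

Theorem 2 in Appendix A becomes the formal theorem of Psenka et al. when $T=2$, $\Phi$ is $C^1$, and $\mathcal S$ and $\mathcal A$ are connected. Our convention that the spaces are nonempty and of positive dimension is implicit in their proof, which selects two distinct states and two distinct actions.

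The new proof uses exactness for only two models. Both admit feasible trajectories, and both ignore their state input. It uses independence at only one trajectory. It also shows how badly independence fails for an exact loss: at that trajectory, the state gradient can be made equal to any vector without changing a prediction (Corollary 1).

### 4.2 Steps of the proof

| Step | Psenka et al. (2026) | This paper |
|---|---|---|
| Vary the Jacobian | Bump-function surgery prescribing values and an $n\times n$ matrix | The term $\langle p,s-g\rangle$ in one formula |
| Apply the chain rule | At arbitrary arguments of $\Phi$ | At one trajectory |
| Pass from derivatives to values | Use connectedness of $\mathcal S$ to remove the last prediction from $\Phi$ globally | A function on $\mathbb R$ with zero derivative is constant |
| Contradict exactness | A second surgery exchanging which of two states reaches the goal | Set $r=0$ and $r=1$ in the same formula |

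*Table 1: The corresponding steps of the two proofs.*

The saving comes from the reference trajectory. The original proof compares two whole sets of minimizers, and so it first shows that two losses agree everywhere. Once the minimum value is known, it is enough to compare two numbers.

Several side conditions disappear as well. A surgery must keep the model's values inside $\mathcal S$ and must not disturb the other prescribed points, and the coincidence $(s_1,a_1)=(s_0,a_0)$ needs separate attention. Our models take values in a fixed segment of $\mathcal S$, and the proof has no cases.

## 5 Related work

**Lifted planning.** Optimizing over states as well as controls goes back to multiple shooting and direct collocation (Bock and Plitt, 1984; von Stryk, 1993). Rybkin et al. (2021) apply collocation to learned latent dynamics, and Bounou and LeCun (2026) develop a first-order augmented Lagrangian planner in that setting. The closest work to ours is Psenka et al. (2026), from which we take the theorem, the class of losses (1) and the chain-rule comparison.

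**Updates that are not gradients.** Many useful update rules are, in general, not the gradient of any objective. This is known for temporal-difference learning (Barnard, 1993), a common form of the policy gradient (Nota and Thomas, 2020), non-contrastive self-supervised learning (Ponce et al., 2026) and several flow-map objectives (Shen et al., 2026). Those results start from a particular update rule. The theorem considered here starts from a prescribed set of minimizers, and our proof uses none of them.

## 6 Limitations and future work

Our argument is local. It does not recover the intermediate fact, obtained in the original proof, that independence removes the last prediction from $\Phi$ everywhere. It also uses both inclusions in the hypothesis $\arg\min L_F=\mathcal M(F)$.

Like the original theorem, ours concerns true derivatives of losses of the form (1). It does not restrict stop-gradient updates or losses that feed one prediction back into the model. The test models must also be admissible. Classes that exclude them, such as dynamics invertible in the state, would need a different construction.

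## 7 Conclusion

An exact lifted planning loss must respond to the state Jacobian of the world model. Two trajectories suffice to show this: one fixes the minimum value, and the other has a loss that must rise above it. The chain rule turns that rise into dependence on the Jacobian, at every horizon $T\ge2$.

# Appendix

## A Theory

We use the notation of Section 2. The only tools are the chain rule and the mean value theorem on the real line.

**Theorem 2 (Exactness excludes Jacobian independence).** *Let $\mathcal S\subseteq\mathbb R^n$ and $\mathcal A\subseteq\mathbb R^m$ be nonempty and open, with $n,m\ge1$. Let $s_0,g\in\mathcal S$ and $T\ge2$. There is no differentiable $\Phi:\mathcal Z\times\mathcal S^T\to\mathbb R$ whose losses $L_F(z)=\Phi(z,y_F(z))$ have both of the following properties.*

1. *Exactness: $\arg\min_{z\in\mathcal Z}L_F(z)=\mathcal M(F)$ for every model $F$.*
2. *Independence: for all models $F,G$ and all $z\in\mathcal Z$,*

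$$
y_F(z)=y_G(z)\quad\Longrightarrow\quad\nabla_{s_{T-1}}L_F(z)=\nabla_{s_{T-1}}L_G(z).
$$

*Proof.* Suppose that $\Phi$ has both properties. Choose distinct $u,v\in\mathcal A$ and an affine function $\ell:\mathbb R^m\to\mathbb R$ with $\ell(u)=0$ and $\ell(v)=1$. Since $\mathcal S$ is open, it contains a segment $[g-w,\,g+w]$ with $w\ne0$. For $r\in\mathbb R$ and $p\in\mathbb R^n$, put

$$
F_{r,p}(s,a)=g+w\,\sin\!\Bigl(\ell(a)\,\bigl(r+\langle p,s-g\rangle\bigr)\Bigr). \tag{2}
$$

This map is smooth and takes values in the segment, so it is a model. It satisfies $F_{r,p}(s,u)=g$ for every $s$.

For $a\in\{u,v\}$, let $z_a=(g,\dots,g;\,u,\dots,u,a)$. The predictions along these two trajectories do not depend on $p$:

$$
y_{F_{r,p}}(z_u)=(g,\dots,g,\,g),\qquad y_{F_{r,p}}(z_v)=(g,\dots,g,\,g+w\sin r). \tag{3}
$$

Hence the loss of $z_u$ is a constant $c$, and the loss of $z_v$ is the differentiable function

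$$
h(r)=\Phi(z_v,\,g,\dots,g,\,g+w\sin r).
$$

By (3), $z_u$ is always feasible, so exactness makes $c$ the minimum of every $L_{F_{r,p}}$. The trajectory $z_v$ is feasible for $r=0$ and infeasible for $r=1$, so exactness also gives

$$
h(0)=c<h(1). \tag{4}
$$

Now vary the state $s_{T-1}$ of $z_v$. The only prediction that changes is the last, which equals $g+w\sin(r+\langle p,s_{T-1}-g\rangle)$. By the chain rule,

$$
\nabla_{s_{T-1}}L_{F_{r,p}}(z_v)=\frac{\partial\Phi}{\partial s_{T-1}}(z_v,\,g,\dots,g,\,g+w\sin r)+h'(r)\,p. \tag{5}
$$

By (3) and independence, the left side does not depend on $p$. Thus $h'(r)=0$ for every $r$, so $h$ is constant. This contradicts (4). $\qquad\blacksquare$

Equations (3)–(5) were derived without independence, so they describe every exact loss.

**Corollary 1 (Arbitrary state gradients at fixed predictions).** *In the setting of Theorem 2, let $\Phi$ be differentiable and satisfy exactness. Then there are $z\in\mathcal Z$ and $y\in\mathcal S^T$ such that*

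$$
\bigl\{\nabla_{s_{T-1}}L_F(z):\ F\text{ is a model with }y_F(z)=y\bigr\}=\mathbb R^n .
$$

*Proof.* By (4) and the mean value theorem, some $r\in(0,1)$ has $h'(r)=h(1)-h(0)>0$. Take $z=z_v$ and $y=(g,\dots,g,\,g+w\sin r)$. As $p$ ranges over $\mathbb R^n$, the predictions of $F_{r,p}$ along $z$ stay equal to $y$ by (3), and the gradient (5) takes every value in $\mathbb R^n$. $\qquad\blacksquare$

**Interpretation.** The number $h(1)-h(0)$ is the penalty that the loss charges for one violated transition. At the value of $r$ chosen in the corollary, the same number multiplies the model's tilt $p$ in the state gradient. Penalizing the violation is therefore what makes the loss sensitive to the Jacobian.
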